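\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Sparsify}{\mathsf{Sparsify}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Coresets for Regressions with Panel Data:\\ A Short Deterministic Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Huang, Sudhir and Vishnoi on coresets for generalized least squares with panel data.
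For $N$ individuals, $T$ periods, $d$ features and $\mathsf{AR}(q)$ errors, we construct an $\eps$-coreset of size $O(\eps^{-2}q^3d^2)$ in time $O(NTq+NTd^2)$.
The running time is theirs, the size is smaller, and the algorithm is deterministic.
We write the cost of $q$ consecutive periods as a quadratic form in one data vector, and choose among these vectors in a single greedy pass that is analyzed by expanding a square.
The proof uses no sensitivity framework, pseudo-dimension or concentration inequality.
Its one outside ingredient, fast matrix multiplication, affects only the running time, and a randomized variant does without it.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A panel dataset records a feature vector $x_{it}\in\R^d$ and an outcome $y_{it}\in\R$ for each of $N$ individuals in each of $T$ periods.
The errors of one individual are usually correlated over time.
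The generalized least-squares estimator (GLSE) accounts for this by fitting an autocorrelation vector $\rho\in\R^q$ along with the regression vector $\beta\in\R^d$.
Its objective is a non-convex sum of $NT$ terms, and an $\eps$-coreset is a weighted subset of the terms that preserves the sum within a factor $1\pm\eps$ for every $(\beta,\rho)$.

Huang, Sudhir and Vishnoi introduced these coresets.
Their main theorem \cite[Theorem~4.1]{HSV20} states that, for the parameters with $\|\rho\|_2^2\le1-\lambda$, an $\eps$-coreset of size
\begin{equation}
\label{eq:hsv}
O\Big(\eps^{-2}\lambda^{-1}qd\Big(\max\{q^2d,qd^2\}\log\frac d\lambda+\log\frac1\delta\Big)\Big)
\end{equation}
can be found with probability at least $1-\delta$ in time $O(NTq+NTd^2)$.\footnote{Statement numbers refer to the arXiv version of \cite{HSV20}. As usual, logarithmic factors inside $O(\cdot)$ are read as at least $1$.}
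Their argument combines the Feldman--Langberg sampling theorem \cite{FL11}, a pseudo-dimension bound from neural network theory \cite{AB99}, and a comparison of the sensitivities of GLSE with those of ordinary least squares.
Ordinary least squares itself needs only linear algebra, which suggests a question: \emph{does linear algebra also suffice for GLSE, within the same size and time bounds?}

\medskip\noindent
\textbf{Our contributions.} We show that it does.
\begin{enumerate}
\item We prove the theorem in full, with a deterministic algorithm, size $O(\eps^{-2}q^3d^2)$, and no dependence on $\lambda$ or $\delta$ (Theorem~\ref{thm:main}).
The entire proof is in Section~\ref{sec:glse}.
\item The proof avoids the comparison with ordinary least squares.
That comparison is incorrect as stated in \cite{HSV20} (Remark~\ref{rem:gap}), so the proof also closes a gap.
\item The extension to clustered regression in \cite[Theorem~5.2]{HSV20} rests on the same comparison.
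We show that this extension is false as stated (Theorem~\ref{thm:lower}).
\end{enumerate}

\noindent
Our starting point is that each term of the objective, however it depends on $(\beta,\rho)$, is the square of a \emph{linear function of the data}.
It is therefore enough to preserve all sums of squares of linear functions.
Doing this term by term is too slow, since writing down $q+1$ observations for every term already takes time $NTqd$.
We instead group $q$ consecutive terms into a block.
A block depends on only $2q$ observations, so all blocks together fit in a matrix about as large as the input, with $D=O(qd)$ columns.
The bound \eqref{eq:hsv} leaves room for $D^2/\eps^2$ blocks.
With that many we can control the error in the Frobenius norm, where a greedy choice works.

\subsection{Related work}

We know of no proof of the theorem other than the argument in \cite{HSV20}.
The later paper \cite{HSV21} treats a different objective, the likelihood of a Gaussian mixture of time series.

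Our ingredients have well-known precedents.
Treating the products of $\rho$ and $\beta$ as free coefficients of lagged variables goes back to Durbin \cite{Dur60}.
For least squares without autocorrelation, coresets come from leverage score sampling \cite{DMM06} or from spectral sparsification \cite{BSS12,BDM13}.
Closest to our Lemma~\ref{lm:greedy} is the work of Feldman, Volkov and Rus \cite{FVR16}, who build deterministic coresets by approximating a sum of outer products in the Frobenius norm with the Frank--Wolfe method.
Our one-pass rule is the method of conditional expectations \cite{AS16} applied to the variance calculation for sampled matrix products \cite{DKM06}.
Shi and Woodruff \cite{SW19} sample rows of lag matrices to solve autoregression quickly; their running time carries factors of the logarithm of the number of rows and an additive polynomial term.
What we add is the reduction to blocks, which lets the simplest of these tools meet the size and time bounds together.

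\section{$\ell_2$-regression with panel data}
\label{sec:pre}

Let $X\in\R^{N\times T\times d}$ and $Y\in\R^{N\times T}$ collect the features and the outcomes.
Write $z_{it}=(x_{it},y_{it})\in\R^{d+1}$, and set $z_{it}=0$ for $t\le0$.
For fixed $\beta$, the residual $r_{it}=y_{it}-x_{it}^\top\beta$ is a linear function of $z_{it}$, and it vanishes for $t\le0$.

\begin{definition}[\textbf{GLSE} \cite{HSV20}]
\label{def:glse}
Let $q\ge1$ and $\calP=\R^d\times\{\rho\in\R^q:\|\rho\|_2\le1\}$.
For $\zeta=(\beta,\rho)\in\calP$, put
\[
\psi_{i1}(\zeta)=(1-\|\rho\|_2^2)\,r_{i1}^2,
\qquad
\psi_{it}(\zeta)=\Big(r_{it}-\sum_{j=1}^{\min\{t-1,q\}}\rho_j\,r_{i,t-j}\Big)^2\quad(t\ge2).
\]
The GLSE objective is $\psi(\zeta)=\sum_{i\in[N]}\sum_{t\in[T]}\psi_{it}(\zeta)$.
\end{definition}

\noindent
The theorems of \cite{HSV20} concern the subset $\calP_\lambda\subset\calP$ on which $\|\rho\|_2^2\le1-\lambda$, where $\lambda\in(0,1)$.
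Running times count exact operations on real numbers, including comparisons and square roots.

\section{Coreset definition for panel data}
\label{sec:coreset}

\begin{definition}[\textbf{Coresets for GLSE} \cite{HSV20}]
\label{def:coreset}
A set $S\subseteq[N]\times[T]$ with weights $w:S\to\R_{\ge0}$ is an $\eps$-coreset for GLSE if
\[
\sum_{(i,t)\in S}w(i,t)\,\psi_{it}(\zeta)\in(1\pm\eps)\,\psi(\zeta)\qquad\text{for all }\zeta\in\calP.
\]
Its size is $|S|$.
\end{definition}

\noindent
Such a set is in particular a coreset over $\calP_\lambda$ for every $\lambda$.

\section{Coresets for GLSE}
\label{sec:glse}

\begin{theorem}[\textbf{Coresets for GLSE}]
\label{thm:main}
Given a panel dataset $(X,Y)$, an integer $q\ge1$ and $\eps\in(0,1)$, Algorithm~\ref{alg:glse} deterministically constructs an $\eps$-coreset for GLSE of size at most
\[
32\,\eps^{-2}q^3(d+1)^2
\]
in time $O(NTq+NTd^2)$. The implied constant is absolute.
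\end{theorem}

\noindent
The expression in \eqref{eq:hsv} is at least $\eps^{-2}q^3d^2$, so this implies \cite[Theorem~4.1]{HSV20} for all $\eps,\delta,\lambda\in(0,1)$.

\subsection{Algorithm for Theorem~\ref{thm:main}}

Algorithm~\ref{alg:glse} cuts the periods of each individual into blocks of length $h=\min\{q,T\}$.
It works backwards from $T$, so only the block that contains period $1$ can be shorter.
These initial blocks form one family, and the remaining blocks form another.
Algorithm~\ref{alg:sparsify} selects blocks from a family.
It keeps or drops each one in turn, whichever gives the smaller squared error after a fixed charge for keeping it.

\begin{algorithm}[ht]
\caption{Coreset construction for GLSE}
\label{alg:glse}
\begin{algorithmic}[1]
\REQUIRE a panel dataset $(X,Y)$, an integer $q\ge1$ and $\eps\in(0,1)$.
\STATE $h\leftarrow\min\{q,T\}$ and $D\leftarrow2h(d+1)$.
\STATE For each $i\in[N]$ and each positive $e\in\{T,T-h,T-2h,\dots\}$, form the \emph{block} $\{(i,t):t\in[T],\ e-h<t\le e\}$ and its \emph{window} $(z_{i,e-2h+1},\dots,z_{ie})\in\R^D$.
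\STATE Split the blocks into two \emph{families}: those with $e\le h$ and those with $e>h$.
\STATE For each nonempty family, run $\Sparsify(B,\eps)$ on the matrix $B$ whose rows are its windows.
\STATE Give each pair $(i,t)$ the weight of its block, and output the pairs of nonzero weight.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Sparsify(B,\eps)$}
\label{alg:sparsify}
\begin{algorithmic}[1]
\REQUIRE $B\in\R^{n\times D}$ and $\eps\in(0,1)$.
\STATE If $n\le D^2$, return $w=(1,\dots,1)$.
\STATE Compute a matrix $U$ whose columns are an orthonormal basis of the column space of $B$. Let $u_1^\top,\dots,u_n^\top$ be its rows.
\STATE $\eta\leftarrow\eps^2/(2D)$ and $E\leftarrow0$.
\FOR{$j=1,\dots,n$}
\STATE $p_j\leftarrow\min\{1,\|u_j\|_2^2/\eta\}$.
\STATE Choose $w_j\in\{0,1/p_j\}$ to minimize $\|E+(w_j-1)u_ju_j^\top\|_F^2+\eta^2\,\one[w_j\ne0]$; if $u_j=0$, take $w_j=0$.
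\STATE $E\leftarrow E+(w_j-1)u_ju_j^\top$.
\ENDFOR
\STATE Return $w$.
\end{algorithmic}
\end{algorithm}

\subsection{A useful fact for Theorem~\ref{thm:main}}

The size and accuracy of the coreset are proved from scratch.
For the running time we need a matrix multiplication routine.

\begin{theorem}[\textbf{Matrix multiplication} \cite{OAI26,DLSW26}]
\label{thm:mm}
The exponent of matrix multiplication over $\R$ is at most $9/4$.
In particular, two real $D\times D$ matrices can be multiplied deterministically with $O(D^{7/3})$ arithmetic operations.
\end{theorem}

\noindent
The bound is due to OpenAI \cite{OAI26} over $\mathbb C$.
It is proved over every field in \cite{DLSW26}, and constructively in \cite{Pas26}.
With schoolbook multiplication, Algorithm~\ref{alg:glse} takes time $O(NTqd^2)$, which is already the claimed bound when $q$ or $d$ is bounded.
For a constant failure probability $\delta$, as assumed in \cite{HSV20}, Appendix~\ref{sec:random} reaches the claimed bound for all $q$ and $d$ without Theorem~\ref{thm:mm}.

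\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We need one lemma about each algorithm.

\begin{lemma}[\textbf{Block costs are quadratic forms}]
\label{lm:linear}
Fix $\zeta\in\calP$ and one of the two families.
There is a matrix $V$ such that every block $K$ of the family, with window $b$, satisfies $\sum_{(i,t)\in K}\psi_{it}(\zeta)=\|Vb\|_2^2$.
\end{lemma}

\begin{lemma}[\textbf{Greedy sparsification}]
\label{lm:greedy}
Let $B\in\R^{n\times D}$ have rows $b_1^\top,\dots,b_n^\top$.
In time $O(nD^{4/3})$, $\Sparsify(B,\eps)$ returns $w\in\R_{\ge0}^n$ with at most $4D^2/\eps^2$ nonzero entries such that
\begin{equation}
\label{eq:spectral}
\sum_{j=1}^nw_j\,(b_j^\top v)^2\in(1\pm\eps)\sum_{j=1}^n(b_j^\top v)^2\qquad\text{for all }v\in\R^D.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\zeta\in\calP$.
For each family, apply \eqref{eq:spectral} to every row of the matrix $V$ of Lemma~\ref{lm:linear} and add the results.
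This shows that the weighted cost of the family is within a factor $1\pm\eps$ of its true cost.
The blocks partition $[N]\times[T]$, so the output is an $\eps$-coreset.

Each family contributes at most $4D^2/\eps^2$ blocks of at most $h$ pairs.
The size is therefore at most $8hD^2/\eps^2=32h^3(d+1)^2/\eps^2$.

There are $N\lceil T/h\rceil\le2NT/h$ blocks, so forming the windows takes time $O(NTd)$.
The calls to $\Sparsify$ take time $O\big((NT/h)(hd)^{4/3}\big)=O\big(NT\,h^{1/3}(d^2)^{2/3}\big)$, and $h^{1/3}(d^2)^{2/3}\le\max\{q,d^2\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:linear}: Linearizing a block}

\begin{proof}
Consider a period $t$ in a block of individual $i$ that ends at $e$.
Since $t\le T$ and residuals vanish at nonpositive times, $\psi_{it}(\zeta)$ is the square of
\[
\sqrt{1-\|\rho\|_2^2}\;r_{i1}\quad\text{if }t=1,
\qquad\qquad
r_{it}-\sum_{j=1}^h\rho_j\,r_{i,t-j}\quad\text{if }t\ge2.
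\]
As $t-h\ge e-2h+1$, this expression is a linear function of the window.
Its coefficients depend only on $\zeta$, on the offset $e-t$, and on whether $t=1$.
All blocks of the first family have the same $e$.
All blocks of the second have offsets $0,\dots,h-1$ and avoid $t=1$.
Hence the blocks of a family share one list of linear functions, and we take these as the rows of $V$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:greedy}: Analyzing the greedy pass}

\begin{proof}
We may assume $n>D^2$.
Put $\tau_j=\|u_j\|_2^2$, so that $\sum_j\tau_j=\operatorname{rank}B\le D$.

\emph{Size and accuracy.}
Consider the potential
\[
\Phi=\|E\|_F^2+\eta^2\cdot(\text{number of nonzero weights chosen so far}),
\]
which starts at $0$.
Step $j$ increases it by
\begin{equation}
\label{eq:step}
2(w_j-1)\,u_j^\top Eu_j+(w_j-1)^2\tau_j^2+\eta^2\,\one[w_j\ne0].
\end{equation}
This is $0$ if $u_j=0$.
Otherwise, suppose that $w_j$ were $1/p_j$ with probability $p_j$ and $0$ with probability $1-p_j$.
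Then $w_j$ would have mean $1$ and variance $1/p_j-1\le\eta/\tau_j$, so \eqref{eq:step} would have mean
\[
(1/p_j-1)\,\tau_j^2+\eta^2p_j\le2\eta\tau_j.
\]
The algorithm takes the better of the two values, so $\Phi$ increases by at most $2\eta\tau_j$.
At the end, $\Phi\le2\eta D=\eps^2$.
Thus at most $\eps^2/\eta^2=4D^2/\eps^2$ weights are nonzero, and $E=\sum_j(w_j-1)u_ju_j^\top$ satisfies $\|E\|_F\le\eps$.
Given $v$, write $Bv=Ua$. Then
\[
\Big|\sum_j(w_j-1)(b_j^\top v)^2\Big|=|a^\top Ea|\le\eps\|a\|_2^2=\eps\|Bv\|_2^2,
\]
which is \eqref{eq:spectral}.

\emph{Running time.}
Handle the rows in $\lceil n/D\rceil$ consecutive batches of at most $D$ rows.
Every product below then has all dimensions at most $D$.
Computing $B^\top B$ takes one product per batch.
Given these inner products of the columns of $B$, the Gram--Schmidt process, with zero vectors discarded, finds in time $O(D^3)$ a coefficient matrix $W$ for which we can take $U=BW$.
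Computing $U$ takes one more product per batch.

By \eqref{eq:step}, choosing $w_j$ requires only $\tau_j$ and $u_j^\top Eu_j$.
Let $U_0$ consist of the rows of $U$ in the current batch, and let $E_0$ be the value of $E$ when the batch begins.
At step $j$,
\[
u_j^\top Eu_j=(U_0E_0U_0^\top)_{jj}+\sum_{l<j\text{ in the batch}}(w_l-1)\big((U_0U_0^\top)_{lj}\big)^2.
\]
So three products and $O(D^2)$ further operations determine all weights of the batch, and one more product updates $E$ at its end.
By Theorem~\ref{thm:mm} and $n>D^2$, the total time is $O(D^3+(n/D)D^{7/3})=O(nD^{4/3})$.
With schoolbook products it is $O(nD^2)$.
\end{proof}

\section{A lower bound for GLSE$_k$}
\label{sec:glsek}

This section is not needed for Theorem~\ref{thm:main}.
It explains why we avoid the comparison with ordinary least squares, and why we do not reprove the clustered extension in \cite{HSV20}.

\begin{remark}[\textbf{The comparison with ordinary least squares}]
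\label{rem:gap}
The proof of \cite[Lemma~4.4]{HSV20} uses the inequality $\psi(\beta,\rho)\ge\lambda\sum_{i,t}r_{it}^2$ on $\calP_\lambda$.
It is derived from the smallest eigenvalue of a triangular matrix, where the smallest singular value is needed.
Take $N=1$, $q=2$, $\lambda=\frac12$, $\rho=(\frac12,\frac12)$, and $x_{1t}=0$, $y_{1t}=1$ for all $t$.
Then $\psi=\frac12+\frac14$ for every $T\ge2$, whereas $\sum_tr_{1t}^2=T$.
The first term carries $2/3$ of the objective, although that lemma bounds its share by $4/T$.
\end{remark}

\noindent
In GLSE$_k$, a query consists of $\zeta^{(1)},\dots,\zeta^{(k)}\in\calP_\lambda$ and has cost $\sum_i\min_{l\in[k]}\sum_t\psi_{it}(\zeta^{(l)})$.
A weighted set $(S,w)$ is an $\eps$-coreset if
$\sum_i\min_{l\in[k]}\sum_{t:(i,t)\in S}w(i,t)\,\psi_{it}(\zeta^{(l)})$
is always within a factor $1\pm\eps$ of this cost.
A dataset is $M$-bounded if $\sum_tz_{it}z_{it}^\top$ has condition number at most $M$ for every $i$.
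Theorem~5.2 of \cite{HSV20} asserts that such datasets have coresets whose size depends only on $\eps,\lambda,M,k,q,d$.

\begin{theorem}[\textbf{Size lower bound for bounded datasets}]
\label{thm:lower}
Let $q=6$, $d=k=2$ and $\lambda=\frac12$.
For every $N$ there are $T$ and a $2$-bounded dataset on which every $\frac12$-coreset for GLSE$_k$ has size at least $N/24$.
\end{theorem}

\begin{proof}
We hide a version of the unbounded instance of \cite[Theorem~5.4]{HSV20} under a periodic signal that $\rho$ can cancel.
Let $f_0,f_1,f_2$ be the standard basis of $\R^3$, let $\theta=4^{-N}$, and let $T\ge9$ be a multiple of $3$.
For $t\in[T]$, set
\[
z_{it}=\theta f_{t\bmod3}+\one[t=T]\,(2^i,2^{-i},0).
\]
Then $\sum_tz_{it}z_{it}^\top$ is $(\theta^2T/3)I$ plus a matrix independent of $T$, so the dataset is $2$-bounded for large $T$.

Let $(S,w)$ be a $\frac12$-coreset.
Multiply both regression vectors of a query by $s$, divide the coreset inequalities by $s^2$, and let $s\to\infty$.
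This shows that $(S,w)$ is also a $\frac12$-coreset for the dataset $(X,0)$, which we use from now on.

For $j\in[N]$, consider the query with $\beta^{(1)}=(2^{-j},0)$ and $\beta^{(2)}=(0,2^j)$, and with $\rho=(0,0,\frac12,0,0,\frac12)$ in both clusters.
For individual $i$, the terms with $7\le t<T$ vanish.
The term $t=T$ is $4^{i-j}$ in the first cluster and $4^{j-i}$ in the second.
Each of the first six terms is at most $r_{it}^2$, so together they are at most $2\theta^24^N=2\cdot4^{-N}$.
Since $1\le\sum_i4^{-|i-j|}\le5/3$, the cost of the query lies in $[1,3]$.

By homogeneity in $\beta$, individual $i$ contributes $c_{ij}=\min\{4^{-j}\alpha_i,4^j\gamma_i\}$ to the coreset cost, where $\alpha_i,\gamma_i\ge0$ do not depend on $j$.
The coreset property gives $\frac12\le\sum_ic_{ij}\le\frac92$ for every $j\in[N]$.
For fixed $i$, the sequence $(c_{ij})_j$ consists of at most two geometric runs, with ratios $4$ and $\frac14$.
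Hence $\sum_jc_{ij}\le2\cdot\frac43\cdot\frac92=12$.
As $\sum_{i,j}c_{ij}\ge N/2$, at least $N/24$ individuals appear in $S$.
\end{proof}

\section{Conclusion, limitations, and future work}

Coresets for GLSE follow from a reduction to quadratic forms and one greedy pass.
The reduction gives smaller coresets if more time is allowed.
Lemma~\ref{lm:linear} also holds, by the same proof, for single-pair blocks with windows $(z_{i,t-q},\dots,z_{it})$ and the families $t=1$ and $t\ge2$.
Batson, Spielman and Srivastava \cite{BSS12} achieve \eqref{eq:spectral} with $O(D/\eps^2)$ nonzero weights in polynomial time, which then gives size $O(qd/\eps^2)$.
We do not know whether this size can be reached deterministically in time $O(NTq+NTd^2)$.

Our analysis assumes exact arithmetic.
Theorem~\ref{thm:mm} comes from recent preprints and has very large constants, so an implementation should use schoolbook products or Appendix~\ref{sec:random}.
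For GLSE$_k$, it remains to determine which restrictions on $\rho$ allow a size independent of $N$ and $T$.

\appendix

\section{Avoiding fast matrix multiplication}
\label{sec:random}

This appendix is optional.
It replaces Algorithm~\ref{alg:sparsify} by a randomized routine that uses only schoolbook linear algebra, with uniform and Gaussian samples at unit cost.
The idea of scoring a group of rows through a Gaussian sketch is due to Li, Miller and Peng \cite{LMP13}.
One round of it suffices here.

\begin{lemma}[\textbf{Randomized sparsification}]
\label{lm:random}
Let $B\in\R^{n\times D}$, $\eps,\delta\in(0,1)$ and $\ell=\lceil\log_2(3D/\delta)\rceil$.
In time $O(nD\ell^2)$ one can compute $w\in\R_{\ge0}^n$ with $O(D^2/\eps^2)$ nonzero entries that satisfies \eqref{eq:spectral} with probability at least $1-\delta$.
\end{lemma}

\noindent
Use this lemma in Section~\ref{sec:proof}, with failure probability $\delta/2$ for each family.
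It gives size $O(\eps^{-2}q^3d^2)$ in time $O(NTd\log^2(2qd/\delta))$.
For constant $\delta$ this time is $O(NTq+NTd^2)$, because $\log^2(2qd)=O(d+\sqrt q)$ and $d\sqrt q\le q+d^2$.

The proof uses the matrix Bernstein inequality \cite[Theorem~1.4]{Tro12}, where $\|\cdot\|$ is the spectral norm.
If $A_1,\dots,A_m$ are independent symmetric $r\times r$ matrices with $\Ex A_s=0$, $\|A_s\|\le L$ and $\|\sum_s\Ex A_s^2\|\le\nu$, then for $x>0$,
\[
\Pr\Big[\Big\|\sum_sA_s\Big\|\ge x\Big]\le2r\exp\Big(-\frac{x^2}{2\nu+2Lx/3}\Big).
\]

\begin{proof}[Proof of Lemma~\ref{lm:random}]
If $B=0$, return $w=0$.
If $n\le D^2/\eps^2$, keep all rows.
If $\ell>D$, run Algorithm~\ref{alg:sparsify} with schoolbook products, in time $O(nD^2)=O(nD\ell)$.
Assume that none of these cases applies.

\emph{Construction.}
Cut $B$ into $\lceil n/g\rceil$ groups $B_j$ of at most $g=\lceil D/\ell\rceil$ rows, and discard the groups that are zero.
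Let $\Gamma_j$ be independent standard Gaussian matrices with $4\ell$ rows, and stack the products $\Gamma_jB_j$ into a matrix $\tilde B$.
Compute an orthonormal column basis $Q$ of $\tilde B$, and let $Q_j$ be the rows of $Q$ that come from group $j$.
Put $p_j=\|Q_j\|_F^2/\|Q\|_F^2$, which is positive almost surely.
Draw $m=\lceil60D\ell/\eps^2\rceil$ groups independently from $p$.
Each draw of group $j$ adds $1/(mp_j)$ to the weight of each of its rows.

At most $gm=O(D^2/\eps^2)$ weights are nonzero.
Forming $\tilde B$ takes time $O(nD\ell)$.
It has $O(n\ell^2/D)$ rows, so computing $Q$ takes time $O(nD\ell^2)$.
The draws take time $O(n+m)=O(n)$ by the alias method \cite{Vos91}.

\emph{The probabilities are rarely too small.}
Let $U$ be an orthonormal column basis of $B$, cut into the same groups $U_j$.
Put $H_j=U_j^\top U_j$, so that $\sum_jH_j=I$, and put $R_j=\|H_j\|/(Dp_j)$.
Fix $j$, and choose $v$ with $\|Bv\|_2=1$ and $\|B_jv\|_2^2=\|H_j\|$.
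The numbers $c_l=\|B_lv\|_2^2$ sum to $1$, and $\|\Gamma_lB_lv\|_2^2=c_l\xi_l$ for independent $\chi^2$ variables $\xi_l$ with $4\ell$ degrees of freedom.
Since $\|\Gamma_jB_jv\|_2^2\le\|Q_j\|_F^2\|\tilde Bv\|_2^2\le Dp_j\|\tilde Bv\|_2^2$, we have $R_j\le\sum_lc_l\,\xi_l/\xi_j$.
Moreover,
\[
\Ex\,\xi_l^{\ell}=\prod_{s=0}^{\ell-1}(4\ell+2s)\le(6\ell)^\ell,
\qquad
\Ex\,\xi_j^{-\ell}=\prod_{s=1}^{\ell}(4\ell-2s)^{-1}\le(2\ell)^{-\ell}.
\]
By convexity, $\Ex R_j^\ell\le\sum_lc_l\,\Ex(\xi_l/\xi_j)^\ell\le3^\ell$. Therefore
\begin{equation}
\label{eq:tail}
\Ex\big[R_j\,\one[R_j>6]\big]\le6^{1-\ell}\,3^\ell=6\cdot2^{-\ell}.
\end{equation}

\emph{Accuracy.}
Condition on the Gaussian matrices, and let $F=H_j/p_j$ for $j$ drawn from $p$.
Then $\Ex F=I$, and \eqref{eq:spectral} holds if the average of the $m$ copies of $F$ is within $\eps$ of $I$ in spectral norm.
Write $F=F'+F''$, where $F'=F\,\one[R_j\le6]$.

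We have $0\preceq F'\preceq6D\cdot I$ and $\Ex[(F')^2]\preceq6D\cdot I$.
Apply the Bernstein inequality to the copies of $F'-\Ex F'$, with $L=6D$, $\nu=6Dm$ and $x=m\eps/2$.
It shows that their average has norm above $\eps/2$ with probability at most $2De^{-m\eps^2/(56D)}\le2D\,2^{-\ell}$.

The average of the copies of $F''-\Ex F''$ has expected squared Frobenius norm at most
\[
\frac1m\sum_{j:R_j>6}\frac{\|H_j\|_F^2}{p_j}\le\frac Dm\sum_jR_j\,\one[R_j>6]\,\tr H_j,
\]
because $\|H_j\|_F^2\le\|H_j\|\tr H_j$.
By \eqref{eq:tail}, the mean of the right side over the Gaussian matrices is at most $6D^22^{-\ell}/m$.
By Markov's inequality, this second average has norm above $\eps/2$ with probability at most $24D^22^{-\ell}/(m\eps^2)\le D\,2^{-\ell}$.
The two failure probabilities sum to at most $3D\,2^{-\ell}\le\delta$.
\end{proof}

\end{document}
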